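\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yh}{\widehat{\mathcal{Y}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Sb}{\bar{S}}
\newcommand{\eps}{\varepsilon}

\title{Convex Surrogates Are Optimal\\ for Efficient Online Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
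In online structured prediction, the learner's target loss is compared with the surrogate loss of the best linear model. The standard efficient algorithms run gradient descent on a \emph{convex} surrogate and decode its scores at random. We show that no efficient algorithm can compete with a better benchmark. For every continuous surrogate that grows at most like $\|\theta\|^p$ with $p<2$, we determine the best per-round surrogate regret achievable in polynomial time. It depends only on the convex envelope of the surrogate, and gradient descent with randomized decoding achieves it even under delayed bandit feedback. The matching lower bound allows full information, i.i.d.\ data, and improper predictions. It is unconditional for statistical query algorithms, and it holds for all algorithms if noisy $k$-sparse parities require time $n^{\Omega(k)}$. The condition $p<2$ is sharp. Within this class of losses, it follows that a margin loss is an attainable benchmark exactly when it dominates a rescaled hinge loss, and that a regression loss is efficiently learnable exactly when it is convex. The main tool is a factorization of parity on $k$ bits into two Boolean functions, each close in $L^p$ to a polynomial of degree $o(k)$.
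\end{abstract}

\section{Introduction}

A structured prediction problem asks for an element of a finite set $\Y$, such as a class, a set of labels, or a ranking. Errors are measured by a target loss $L$. Since $L$ is hard to optimize directly, one maps the input $x$ to a score vector $\theta=Ux$ and fits $U$ under a \emph{surrogate loss} $S(\theta;y)$. In the online version, the learner predicts $\hat y_t$ from $x_t$ for $t=1,\dots,T$ and is evaluated by the \emph{surrogate regret}
\[
\Reg=\sum_{t=1}^T L(\hat y_t;y_t)-\sum_{t=1}^T S(Ux_t;y_t).
\]

Recent bounds on $\Reg$ follow a common recipe: choose a convex surrogate, run online gradient descent (OGD) on it, and turn scores into predictions by a randomized decoding rule. The recipe was developed for multiclass classification by van der Hoeven~\cite{vdH20} and van der Hoeven et al.~\cite{vdHFC21}, and for general outputs by Sakaue et al.~\cite{SBTO24}. Shibukawa et al.~\cite{STSY25} carried it over to bandit and delayed feedback.

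Shibukawa et al.~\cite[Appendix C.3]{STSY25} also note that bounds for different surrogates cannot be compared directly, because the benchmark $\sum_t S(Ux_t;y_t)$ changes with $S$. On noisy data this benchmark grows linearly in $T$, so it is the leading term of the guarantee. Convexity makes it large, since a few badly scored examples can dominate the sum. Non-convex surrogates, such as the ramp loss, avoid this, and an exponential-time learner can compete with them. This raises the question we study: \emph{with which surrogates can an efficient learner compete?}

Earlier answers restrict either the algorithm or the loss. The hinge loss is essentially the best convex loss~\cite{BLSS12}, and kernel methods improve on it only slightly~\cite{DLS14}. These results do not constrain other algorithms. Hardness results for agnostic learning of halfspaces~\cite{SSS11,Dan16,Tie23} do apply to all efficient algorithms, but they concern bounded losses. They do not decide whether a learner can compete with a loss that grows like $|\theta|^{0.9}$, or with a hinge loss whose tail has been flattened by a constant factor.

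\begin{table}[t]
\centering
\caption{Results on the choice of surrogate. Here $\Sb$ is the convex envelope of $S$, $\Delta$ is the decoding gap~\eqref{eq:gap}, and SQ stands for statistical query. ``Subquadratic'' refers to Assumption~\ref{asp:S}.}
\label{tab:summary}
\smallskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Reference & Algorithms & Benchmark & Result\\
\midrule
Ben-David et al.~\cite{BLSS12} & Convex risk minimization & Margin error & Hinge is essentially optimal\\
Daniely et al.~\cite{DLS14} & Kernel methods & Margin error & Hinge is optimal up to logarithms\\
Daniely~\cite{Dan16} & All efficient; SQ & Margin error & No constant-factor guarantee\\
Shibukawa et al.~\cite{STSY25} & Convex, bandit and delayed & Fenchel--Young & Regret $o(T)$\\
\midrule
\textbf{This work} (Theorem~\ref{thm:upper}) & OGD, bandit and delayed & Any subquadratic & Regret $\le\Delta(\Sb)T+o(T)$\\
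\textbf{This work} (Theorem~\ref{thm:lower}) & All efficient; SQ & Any subquadratic & Regret $\ge(\Delta(\Sb)-\eps)T$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Our contributions}
We answer the question for every target loss and every continuous surrogate of growth $O(\|\theta\|^p)$ with $p<2$. This class contains all Lipschitz surrogates. Table~\ref{tab:summary} compares the results with earlier work.

We associate with $S$ a number $\Delta(S)$, the smallest additive slack with which scores can be decoded. For Lipschitz $S$, this is the best per-round surrogate regret when computation is unlimited. Our main result is that \emph{in polynomial time the best per-round surrogate regret is $\Delta(\Sb)$}, where $\Sb$ is the convex envelope of $S$. The upper bound (Theorem~\ref{thm:upper}) applies the known recipe to $\Sb$. The contribution is the lower bound (Theorem~\ref{thm:lower}). It shows that whenever some efficient learner has vanishing average regret against $S$, so does OGD on a convex loss lying below $S$.

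Two special cases are easy to state. In binary classification, the minimal attainable margin losses are exactly the functions $\frac12(1-ct)_+$ (Corollary~\ref{cor:class}). In linear regression, sublinear regret is possible in polynomial time exactly when the loss is convex (Corollary~\ref{cor:reg}).

The lower bound rests on a fact about the Boolean cube (Theorem~\ref{thm:parity}). There is a polynomial of degree $o(k)$ on $k$ bits which, up to a small $L^p$ error, is a fair sign when the parity of the bits is $+1$ and is zero when it is $-1$. No such polynomial exists for $p=2$. Each copy of this polynomial is one step of a random walk that a secret parity can switch off. By choosing the switches according to the true output, we steer the comparator's score to places where $S$ is small. An efficient learner cannot see the switches, and so cannot predict the output.

Further related work is discussed in Appendix~\ref{app:related}.

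\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $(t)_+=\max\{t,0\}$. The cube $\{\pm1\}^N$ carries the uniform measure, and $\|f\|_p=(\E|f|^p)^{1/p}$. The Fourier expansion of $f$ is $\sum_{A}\hat f(A)\chi_A$, where $\chi_A(x)=\prod_{i\in A}x_i$. The parity of all coordinates is $\chi$. A function is \emph{Boolean} if it takes values in $\{\pm1\}$, and \emph{balanced} if it has mean zero.

\subsection{Online structured prediction}

A problem consists of a finite output set $\Y$ of size $K$, a finite prediction set $\Yh$, a target loss $L\colon\Yh\times\Y\to[0,1]$, and a surrogate $S\colon\R^d\times\Y\to[0,\infty)$. These are fixed. The parameters that grow are the input dimension $m$, the norm bound $B\ge1$, and the horizon $T$.

An oblivious environment chooses inputs $x_t\in\R^m$ with $\|x_t\|\le1$ and outputs $y_t\in\Y$. The comparator $U$ lies in $\W=\{W\in\R^{d\times m}:\|W\|\le B\}$. The learner sees $x_t$ and may choose $\hat y_t$ in any way.

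Under \emph{full-information feedback}, the learner then observes $y_t$. Under \emph{bandit feedback}, it observes $L(\hat y_t;y_t)$. In that case we assume, as in~\cite{STSY25}, that $\Yh=\Y$ and that $L(\hat y;y)=0$ exactly when $\hat y=y$. With \emph{delay} $D\ge0$, the feedback of round $t$ arrives at the end of round $t+D$.

\begin{assumption}\label{asp:S}
Each $S(\cdot;y)$ is continuous, and $S(\theta;y)=O(1+\|\theta\|^p)$ for some $p\in[1,2)$.
\end{assumption}

This assumption is in force throughout, and $p$ always denotes its exponent.

\subsection{Convex envelope and decoding gap}

Let $\Sb(\cdot;y)$ be the largest convex function on $\R^d$ that is at most $S(\cdot;y)$. Then $0\le\Sb\le S$. For a distribution $\rho$ on $\Y$, let $L^*(\rho)=\min_{\hat y}\E_{y\sim\rho}L(\hat y;y)$ be the loss of the best constant prediction. The \emph{decoding gap} of $S$ is
\begin{equation}\label{eq:gap}
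\Delta(S)=\sup_{\theta}\,\min_{\pi}\,\max_{y}\bigl\{\E_{\hat y\sim\pi}L(\hat y;y)-S(\theta;y)\bigr\}
=\sup_{\theta,\rho}\bigl\{L^*(\rho)-\E_{y\sim\rho}S(\theta;y)\bigr\}.
\end{equation}
Here $\pi$ ranges over distributions on $\Yh$, and the equality is the minimax theorem. Thus $\Delta(S)\le0$ means that every score can be decoded with expected target loss at most its surrogate loss.

If $S$ is Lipschitz, a learner with full information can run exponential weights over a $1/T$-net of $\W$, decoding each net point by a minimizer in~\eqref{eq:gap}. This gives $\E[\Reg]\le\Delta(S)T+O(\sqrt{dmT\log(2BT)})$, in exponential time.

\subsection{Examples}\label{sec:examples}

\paragraph{Fenchel--Young losses}
The surrogates of~\cite{SBTO24,STSY25} are convex and Lipschitz. Under the conditions of those papers, their randomized decoding shows that $\Delta(\Sb)=\Delta(S)\le0$.

\paragraph{Multiclass classification}
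For the 0-1 loss, decoding without slack requires $\pi(y)\ge1-S(\theta;y)$ for all $y$. Hence $\Delta(S)\le0$ if and only if $\sum_y(1-S(\theta;y))_+\le1$ for every $\theta$.

\paragraph{Margin losses}
Let $\Y=\{\pm1\}$, let $L$ be the 0-1 loss, and let $S(\theta;y)=\varphi(y\theta)$ with $\theta\in\R$. Then $\Delta(S)\le0$ if and only if $\varphi(\theta)+\varphi(-\theta)\ge1$ for every $\theta$.

\subsection{Efficient learners}

We call $S$ \emph{attainable} if some learner runs in time $\mathrm{poly}(m,B,T)$ and, for every $\eps>0$, guarantees $\E[\Reg]\le\eps T$ once $T$ exceeds a polynomial in $m$ and $B$. The polynomial may depend on $\eps$. In positive statements, we take for granted that the fixed function $\Sb$ and its subgradients can be evaluated efficiently.

A \emph{statistical query} (SQ) algorithm~\cite{Kea98} accesses a distribution over pairs $(x,y)$ only by requesting expectations of $[-1,1]$-valued functions up to an additive tolerance. It then outputs an arbitrary predictor. Our lower bound for these algorithms is unconditional.

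For general algorithms we use the hardness of sparse parities with noise. Choose a uniformly random $k$-subset $A$ of $\{1,\dots,n\}$ once. A \emph{noisy parity sample} is $(w,\xi\chi_A(w))$, where $w\in\{\pm1\}^n$ is uniform and $\xi$ is an independent sign that equals $-1$ with probability $\eta$.

\begin{assumption}\label{asp:parity}
For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $k$. Every randomized algorithm running in time $O(n^{ck})$ has advantage $o(1)$, as $n\to\infty$, in distinguishing noisy parity samples from uniform samples in $\{\pm1\}^{n+1}$.
\end{assumption}

This is the decision form of a standard hypothesis; see~\cite{FGKP09,KK14}. The fastest known algorithms take time $n^{\Theta(k)}$; see, e.g.,~\cite{Val15}.

\section{Upper bound under bandit and delayed feedback}

This section applies known tools to $\Sb$. We use uniform exploration and inverse weighting as in~\cite{KST08,STSY25}, and the reduction of~\cite{WO02,JGS13} for delays.

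Let $G>0$ bound the norms of the subgradients of $\Sb(\cdot;y)$ on the ball of radius $B$. Since $0\le\Sb=O(B^p)$ on the ball of radius $2B$, we can take $G=O(B^{p-1})$.

\paragraph{Algorithm}
Run $D+1$ copies of projected OGD on $\W$ in rotation, each started at zero. At round $t$, the active copy supplies $W_t$. Put $\theta_t=W_tx_t$, and let $\pi_t$ be a minimizer in~\eqref{eq:gap} for $\Sb$ at $\theta_t$. Finding $\pi_t$ is a linear program of fixed size. Draw $\hat y_t$ from $\pi'_t=(1-q)\pi_t+q\cdot\mathrm{Unif}(\Yh)$.

Let $\Gamma_t=g_tx_t^\top$, where $g_t\in\partial\Sb(\theta_t;y_t)$. With full information, take $q=0$ and update the active copy with $\hat\Gamma_t=\Gamma_t$. With bandit feedback, update it with $\hat\Gamma_t=\Gamma_t\mathbf 1[\hat y_t=y_t]/\pi'_t(y_t)$. In both cases the feedback arrives before that copy is used again.

\paragraph{Regret bounds and analysis}
\begin{theorem}\label{thm:upper}
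With suitable parameters, the algorithm satisfies
\[
\E[\Reg]\le\Delta(\Sb)\,T+GB\sqrt{(D+1)T}
\]
under delayed full-information feedback. Under delayed bandit feedback, if $T\ge K(D+1)G^2B^2$, it satisfies
\[
\E[\Reg]\le\Delta(\Sb)\,T+2\bigl(K(D+1)G^2B^2\bigr)^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{proof}
Given the past, the expected loss in round $t$ is at most $\Sb(\theta_t;y_t)+\Delta(\Sb)+q$. The estimator $\hat\Gamma_t$ is unbiased. Its second moment is at most $V$, where $V=G^2$ with full information and $V=KG^2/q$ with bandit feedback. Summing the standard OGD bound~\cite{Zin03} with step size $\lambda$ over the copies gives
\[
\E\sum_{t}\bigl(\Sb(\theta_t;y_t)-\Sb(Ux_t;y_t)\bigr)
\le\E\sum_t\langle\hat\Gamma_t,W_t-U\rangle
\le\frac{(D+1)B^2}{2\lambda}+\frac{\lambda VT}{2}.
\]
The best $\lambda$ makes the right side $B\sqrt{(D+1)VT}$. Now use $\Sb\le S$, and in the bandit case set $q=(K(D+1)G^2B^2/T)^{1/3}$.
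\end{proof}

\section{Factoring parity into approximately low-degree functions}

This section proves the analytic result behind the lower bound.

\begin{theorem}\label{thm:parity}
Let $1\le p<2$ and $\delta>0$. For arbitrarily large odd $k$, there are a balanced Boolean function $\phi$ on $\{\pm1\}^k$, independent of $\chi$, and polynomials $f_0,f_1$ of degree at most $\delta k$, such that
\[
\|\phi-f_0\|_p\le\delta
\qquad\text{and}\qquad
\|\phi\chi-f_1\|_p\le\delta .
\]
\end{theorem}

Multiplication by $\chi$ replaces each Fourier index by its complement. So we need a Boolean function that is close both to a function with only low frequencies and to a function with only high frequencies. For $p=2$, orthogonality forbids this.

\begin{definition}
A Boolean function on $N$ bits has \emph{type $(u,v)$ with error $\delta$} if it is within $\delta$, in $\|\cdot\|_p$, of each of two real functions. The \emph{low approximant} has Fourier support on sets of size at most $uN$. The \emph{high approximant} has Fourier support on sets of size at least $vN$. The pair $(u,v)$ is \emph{achievable} if such a Boolean function exists for every $\delta>0$.
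\end{definition}

We first achieve a pair with $u$ slightly below $v$, and then move it toward $(0,1)$.

\subsection{A small gap from products of majorities}

\begin{lemma}\label{lem:base}
There are $\frac12<\alpha<\beta<1$ such that $(\alpha,\beta)$ is achievable by balanced functions.
\end{lemma}

\begin{proof}
Let $g=\frac12(x_1+x_2+x_3-x_1x_2x_3)$ be the majority of three bits. Let $F$ be the product of $M$ copies of $g$ on disjoint variables. It is a balanced Boolean function on $3M$ bits.

\emph{Low approximant.} If $A$ is drawn with probability $\hat F(A)^2$, then $|A|$ is a sum of $M$ independent variables, each equal to $1$ with probability $3/4$ and to $3$ otherwise. Their mean is $3/2$. So for any $\alpha>1/2$, the part of $F$ above degree $3\alpha M$ tends to zero in $\|\cdot\|_2$ as $M\to\infty$, and hence also in $\|\cdot\|_p$.

\emph{High approximant.} For complex $z$, write $F_z=\sum_Az^{|A|}\hat F(A)\chi_A$, and define $g_z$ in the same way. Then
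\begin{equation}\label{eq:norms}
\|F_z\|_p=\|g_z\|_p^M,
\qquad
\|g_z\|_p^2\le\|g_z\|_2^2=\tfrac34|z|^2+\tfrac14|z|^6 .
\end{equation}
In particular $\|g_z\|_p\le1$ on the unit circle. At $z=\mathrm i$ we have $g_{\mathrm i}=\frac{\mathrm i}2(x_1+x_2+x_3+x_1x_2x_3)$, which has modulus $2$ with probability $1/4$ and vanishes otherwise. Since $p<2$,
\[
\|g_{\mathrm i}\|_p=2^{1-2/p}<1 .
\]
By continuity, there are $\gamma>0$ and an arc of normalized length $a>0$ on which $\|g_z\|_p\le e^{-\gamma}$.

Fix $\beta<1$ with $\frac12<\beta<\frac12+\frac{\gamma a}{6}$, and put $r=\lfloor3\beta M\rfloor$. By duality, the $L^p$ distance from $F$ to $\mathrm{span}\{\chi_A:|A|>r\}$ equals the supremum of $\E[Fh]$ over polynomials $h$ of degree at most $r$ with $\|h\|_{p'}\le1$. Here $p'$ is the conjugate exponent. For such an $h$, put $P(z)=\E[F_zh]$. This is a polynomial in $z$ of degree at most $r$, with $P(1)=\E[Fh]$. H\"older's inequality gives $|P(z)|\le\|g_z\|_p^M$.

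We bound $P$ on two circles. For $0<t\le1$, \eqref{eq:norms} gives
\begin{equation}\label{eq:inner}
\max_{|z|=e^{-t}}|P(z)|\le\exp\bigl(M(-\tfrac32t+O(t^2))\bigr).
\end{equation}
Next, the polynomial $Q(z)=z^rP(1/z)$ has modulus at most $1$ on the unit circle, and at most $e^{-\gamma M}$ on an arc of normalized length $a$. The function $\log|Q|$ is subharmonic, and the Poisson kernel at radius $e^{-t}$ is at least $(1-e^{-t})/(1+e^{-t})=\tanh(t/2)$. Hence $\log|Q|\le-\gamma aM\tanh(t/2)$ at that radius, which gives
\begin{equation}\label{eq:outer}
\max_{|z|=e^{t}}|P(z)|\le\exp\bigl(M(3\beta t-\gamma a\tanh(t/2))\bigr).
\end{equation}
By Hadamard's three-circle theorem, $|P(1)|^2$ is at most the product of the maxima in~\eqref{eq:inner} and~\eqref{eq:outer}. Thus
\[
|P(1)|^2\le\exp\Bigl(M\bigl((3\beta-\tfrac32-\tfrac{\gamma a}2)\,t+O(t^2)\bigr)\Bigr),
\]
where the implied constant does not depend on $M$ or $h$. The coefficient of $t$ is negative. Fixing a small $t$ and letting $M\to\infty$ shows that the distance tends to zero. Any $\alpha\in(\frac12,\beta)$ completes the proof.
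\end{proof}

\subsection{Amplifying the gap}

\begin{lemma}\label{lem:compose}
Let $(\alpha,\beta)$ be achievable by balanced functions, and let $u,v\in[0,1]$.
\begin{enumerate}
\item[(i)] If $(u,v)$ is achievable by balanced functions, so is $(\alpha u,\beta v)$.
\item[(ii)] If $(u,v)$ is achievable and $w=1-u-v\ge0$, then $(u+\alpha w,\,v+\beta w)$ is achievable.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use one construction. For a function $h$ on $M$ bits and functions $\psi_0,\psi_1$ on $N$ bits, define a function of $M$ blocks $x^1,\dots,x^M\in\{\pm1\}^N$ by
\[
h[\psi_0,\psi_1]=\sum_{A}\hat h(A)\prod_{i\in A}\psi_1(x^i)\prod_{i\notin A}\psi_0(x^i).
\]
Suppose that $\psi_0,\psi_1$ are Boolean and that $\sigma=\psi_0\psi_1$ is balanced. Then
\[
h[\psi_0,\psi_1]=h\bigl(\sigma(x^1),\dots,\sigma(x^M)\bigr)\prod_{i}\psi_0(x^i).
\]
So the linear map $h\mapsto h[\psi_0,\psi_1]$ preserves $\|\cdot\|_p$ and sends Boolean functions to Boolean functions.

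Given $\delta$, choose a balanced $\Phi$ on $M$ bits of type $(\alpha,\beta)$ with error $\delta/2$. Let $f$ and $g$ be its low and high approximants. Suppose that, for $e=0,1$, the function $\psi_e$ has type $(u_e,v_e)$ with error $\delta'$ and approximants $f_e,g_e$, where $u_0\le u_1$ and $v_0\le v_1$. Norms multiply across disjoint blocks, so
\[
\bigl\|\Phi[\psi_0,\psi_1]-f[f_0,f_1]\bigr\|_p
\le\frac\delta2+\bigl((1+\delta')^M-1\bigr)\sum_A|\hat f(A)| .
\]
The corresponding bound holds for $g[g_0,g_1]$. We choose $\delta'$ after $\Phi$, $f$, and $g$, so that both bounds are at most $\delta$.

Every Fourier index of $f[f_0,f_1]$ has size at most $N(Mu_0+|A|(u_1-u_0))$ for some $|A|\le\alpha M$. Every Fourier index of $g[g_0,g_1]$ has size at least $N(Mv_0+|A|(v_1-v_0))$ for some $|A|\ge\beta M$. Therefore $\Phi[\psi_0,\psi_1]$ has type
\[
\bigl(u_0+\alpha(u_1-u_0),\ v_0+\beta(v_1-v_0)\bigr)
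\]
with error $\delta$.

Now let $\phi$ have type $(u,v)$ with error $\delta'$. For (i), choose $\phi$ balanced and take $\psi_0=1$ and $\psi_1=\phi$. The constant function has type $(0,0)$, and $\Phi[1,\phi]$ is balanced. For (ii), take $\psi_0=\phi$ and $\psi_1=\phi\chi$, whose product $\chi$ is balanced. Multiplying the two approximants of $\phi$ by $\chi$ shows that $\psi_1$ has type $(1-v,1-u)=(u+w,v+w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
By Lemmas~\ref{lem:base} and~\ref{lem:compose}(i), the pair $(\alpha',\beta')=(\alpha^j,\beta^j)$ is achievable by balanced functions for every $j\ge1$. Choose $j$ so that $\alpha'+\beta'\le1$ and $\alpha'/\beta'\le\delta/4$.

Start from $(0,0)$, which the constant function achieves, and apply Lemma~\ref{lem:compose}(ii) repeatedly with $(\alpha',\beta')$. After $i$ steps we obtain an achievable pair $(u_i,v_i)$ with
\[
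w_i=1-u_i-v_i=(1-\alpha'-\beta')^i,
\qquad
u_i=\frac{\alpha'}{\alpha'+\beta'}(1-w_i)\le\frac\delta4 .
\]
For large $i$ we also have $1-v_i=u_i+w_i\le\delta/2$. Hence there is a Boolean $\phi'$ on some number $N$ of bits such that $\phi'$ and $\phi'\chi$ are both within $\delta$ of polynomials of degree at most $\delta N/2$. Replacing each variable by a product of equally many new variables preserves this property, so $N$ can be arbitrarily large.

Add two or three variables to make their number $k$ odd, and set $\phi=x_{N+1}\phi'$. Given the first $N$ bits, $(\phi,\chi)$ is uniform on $\{\pm1\}^2$, where $\chi$ is now the parity of all $k$ bits. The required degrees are at most $\delta N/2+2$, which is at most $\delta k$ for large $N$.
\end{proof}

\section{Lower bound under full-information feedback}

We now show that the coefficient $\Delta(\Sb)$ in Theorem~\ref{thm:upper} cannot be improved. The learner is given full information without delay, so the result also covers the weaker forms of feedback.

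\begin{theorem}\label{thm:lower}
Fix $\eps>0$ and an integer $C\ge1$. For infinitely many $m$, with $B=m$, there is a finite family of distributions $P_\kappa$ over pairs $(x,y)$ and comparators $U_\kappa\in\W$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{asp:parity} holds, and let $T=m^b$ for an integer $1\le b\le C$. For every learner with total running time $O(m^C)$ and all large such $m$, there is $\kappa$ for which i.i.d.\ data from $P_\kappa$ and the comparator $U_\kappa$ give
\[
\E[\Reg]\ge(\Delta(\Sb)-\eps)\,T .
\]
\item[(b)] Unconditionally, for all large such $m$ and every SQ algorithm making at most $m^C$ queries of tolerance $m^{-C}$, there are $\kappa$ and a valid oracle for $P_\kappa$ such that the output predictor $\hat y(\cdot)$ satisfies
\[
\E\,L(\hat y(x);y)\ge\E\,S(U_\kappa x;y)+\Delta(\Sb)-\eps .
\]
\end{enumerate}
\end{theorem}

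Since $C$ is arbitrary, part (a) applies to every polynomial-time learner, at polynomial horizons of arbitrarily high degree. We prove the theorem with $7\eps$ in place of $\eps$, which is equivalent.

\subsection{Hard distributions based on hidden random walks}

A \emph{splitting tree} is a finite binary tree whose nodes carry points of $\R^d$. An internal node with point $\theta$ has two children, with points $\theta+v$ and $\theta-v$ for some step vector $v$. The \emph{$y$-value} of the tree is the expectation of $S(\cdot;y)$ at the leaf reached by fair coin flips.

\begin{lemma}\label{lem:tree}
For every $\theta$ and $y$, some splitting tree rooted at $\theta$ has $y$-value at most $\Sb(\theta;y)+\eps$.
\end{lemma}

\begin{proof}
Let $V(\theta)$ be the infimum of the $y$-values of trees rooted at $\theta$. The one-node tree shows that $0\le V\le S(\cdot;y)$. Joining two trees under a new root shows that $V(\theta)\le\frac12V(\theta+v)+\frac12V(\theta-v)$. A midpoint-convex function that is locally bounded above is convex (the Bernstein--Doetsch theorem). Hence $V\le\Sb(\cdot;y)$.
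\end{proof}

\paragraph{Parameters}
By~\eqref{eq:gap}, there are a score $\theta_0$ and a distribution $\rho$ with dyadic probabilities such that
\begin{equation}\label{eq:choice}
L^*(\rho)-\E_{y\sim\rho}\Sb(\theta_0;y)\ge\Delta(\Sb)-\eps .
\end{equation}
For each $y$, take a tree rooted at $\theta_0$ from Lemma~\ref{lem:tree}. Number the internal nodes of all these trees $1,\dots,J$, with parents before children, and let $v_j$ be the step vector of node $j$. We may assume $J\ge1$ by adding a zero step.

Put $R=\|\theta_0\|+\sum_j\|v_j\|$, and let $S_{\max}$ be the maximum of $S(\theta;y)$ over $\|\theta\|\le R$ and $y\in\Y$. By Assumption~\ref{asp:S}, there is a constant $\Lambda$ with
\begin{equation}\label{eq:cont}
S(\theta+e;y)\le S(\theta;y)+\eps+\Lambda\|e\|^p
\qquad(\|\theta\|\le R,\ e\in\R^d,\ y\in\Y).
\end{equation}
Indeed, uniform continuity handles small $e$, and the growth bound handles the rest.

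Choose a dyadic $\eta\in(0,1/2)$ with $J\eta S_{\max}\le\eps$. Let $c\le1/4$ be a constant given by Assumption~\ref{asp:parity} for this $\eta$; if only part (b) is wanted, take $c=1/4$. Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
2\Lambda(R\delta)^p\le\eps,
\qquad
(2C+4)\,\delta\le c .
\end{equation}
Apply Theorem~\ref{thm:parity} with $k$ large enough for Assumption~\ref{asp:parity} and for $r=\lfloor\delta k\rfloor\ge1$. Define
\[
X=\phi\cdot\frac{1+\chi}{2},
\qquad
f=\frac{f_0+f_1}{2}.
\]
Then $\deg f\le r$ and $\|X-f\|_p\le\delta$. All these objects stay fixed as $n\to\infty$.

\paragraph{Distributions}
A key $\kappa=(\kappa_1,\dots,\kappa_J)$ consists of $J$ ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$. An example is built from blocks $w_1,\dots,w_J\in\{\pm1\}^n$. Write $z_j\in\{\pm1\}^k$ for the restriction of $w_j$ to $\kappa_j$. The sign $\phi(z_j)$ selects the child of node $j$ reached by the step $\phi(z_j)v_j$.

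To sample from $P_\kappa$, draw $y\sim\rho$ and do the following for $j=1,\dots,J$.
\begin{enumerate}
\item Set $b_j=1$ if node $j$ belongs to the tree of $y$ and the signs at its ancestors lead to it. Otherwise set $b_j=-1$.
\item Draw $w_j$ with density $1+(1-2\eta)\,b_j\,\chi(z_j)$ relative to the uniform measure.
\end{enumerate}
Note that $b_j$ depends only on $y$ and $z_1,\dots,z_{j-1}$.

The input $x$ lists the numbers $n^{-r}\chi_A(w_j)$ for all $j$ and all $|A|\le r$, padded with zeros to dimension $m=n^{2r}$. For large $n$ there are at most $J(n+1)^r\le m$ such numbers, so $\|x\|\le1$. The map from blocks to $x$ does not depend on the key.

\paragraph{Comparators}
Since $\deg f\le r$, there is a matrix $U_\kappa$ with
\[
U_\kappa x=\theta_0+\sum_{j=1}^Jf(z_j)\,v_j .
\]
It has $O(1)$ nonzero entries, each of size $O(n^r)$. Thus $\|U_\kappa\|\le m$ for large $n$.

\subsection{Regret bounds and analysis}

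We first show that the comparator pays only the convex envelope.

\begin{lemma}\label{lem:comparator}
For every key, $\E_{P_\kappa}S(U_\kappa x;y)\le L^*(\rho)-\Delta(\Sb)+5\eps$.
\end{lemma}

\begin{proof}
Condition on $y$ and $w_1,\dots,w_{j-1}$. Then $\chi(z_j)=b_j$ with probability $1-\eta$. Moreover $\phi(z_j)$ is a fair sign, because $\E[\phi]=\E[\phi\chi]=0$ under the uniform measure. So the signs $\phi(z_j)$ are independent fair coins given $y$. By Lemma~\ref{lem:tree}, the leaf they select in the tree of $y$ has expected surrogate loss at most $\Sb(\theta_0;y)+\eps$.

Let $\Theta=\theta_0+\sum_jX(z_j)v_j$, so that $\|\Theta\|\le R$. With probability at least $1-J\eta$, we have $\chi(z_j)=b_j$ for all $j$. On this event $X(z_j)=\phi(z_j)$ on the selected path and $X(z_j)=0$ off it, so $\Theta$ is the point at the selected leaf. Therefore
\[
\E\,S(\Theta;y)\le\E_{y\sim\rho}\Sb(\theta_0;y)+\eps+J\eta S_{\max}\le\E_{y\sim\rho}\Sb(\theta_0;y)+2\eps .
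\]
Each $z_j$ has density at most $2$ relative to the uniform measure. By Minkowski's inequality,
\[
\E\|U_\kappa x-\Theta\|^p\le\Bigl(\sum_j\|v_j\|\,2^{1/p}\|f-X\|_p\Bigr)^p\le2(R\delta)^p .
\]
By~\eqref{eq:cont} and~\eqref{eq:delta}, replacing $\Theta$ by $U_\kappa x$ costs at most $2\eps$. The claim follows from~\eqref{eq:choice}.
\end{proof}

It remains to show that an efficient learner cannot beat $L^*(\rho)$. For $0\le j\le J$, let $P^{(j)}_\kappa$ be the distribution in which $y,w_1,\dots,w_j$ are drawn as in $P_\kappa$ and the remaining blocks are uniform and independent. Then $P_\kappa^{(J)}=P_\kappa$. Under $P^{(0)}$, which does not depend on the key, $x$ is independent of $y$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Round $L$ down to a nonnegative dyadic table $L'\ge L-\eps$. Let $\mu_j$ be the expectation of $\frac1T\sum_tL'(\hat y_t;y_t)$ when the key is uniformly random and the data are i.i.d.\ from $P_\kappa^{(j)}$. Under $P^{(0)}$, the output $y_t$ is independent of $\hat y_t$. Hence $\mu_0\ge L^*(\rho)-\eps$.

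Fix $j\ge1$. We construct a distinguisher with advantage $|\mu_j-\mu_{j-1}|$. It chooses $\kappa_1,\dots,\kappa_{j-1}$ itself. In each round it samples $y,w_1,\dots,w_{j-1}$ and computes $b_j$. It then takes a fresh challenge sample $(w,s)$, sets
\[
w_j=s\,b_j\,w ,
\]
and draws the later blocks uniformly. It runs the learner on the resulting examples, picks a uniformly random round $t$, and accepts with probability $L'(\hat y_t;y_t)$.

If the challenge samples are uniform, then $w_j$ is uniform and independent of everything drawn before it. The acceptance probability is then $\mu_{j-1}$.

Suppose instead that $s=\xi\chi_A(w)$. Since $k$ is odd, the vector $\chi_A(w)w$ is uniform on $\{\chi_A=1\}$. So, given $b_j$ and $\xi$, the block $w_j$ is uniform on $\{\chi_A=b_j\xi\}$. Averaging over $\xi$ gives the density $1+(1-2\eta)b_j\chi_A$. The distribution $P^{(j)}_\kappa$ depends on $\kappa_j$ only through its underlying set, and not at all on the later tuples. The acceptance probability is therefore $\mu_j$.

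The distinguisher runs in time $O(m^{C+2})=O(n^{(2C+4)r})$, which is $O(n^{ck})$ by~\eqref{eq:delta}. Assumption~\ref{asp:parity} gives $|\mu_j-\mu_{j-1}|=o(1)$. Since $J$ is fixed, $\mu_J\ge L^*(\rho)-2\eps$ for large $n$. Thus, for some key, the learner's expected total loss is at least $(L^*(\rho)-2\eps)T$. Lemma~\ref{lem:comparator} now gives $\E[\Reg]\ge(\Delta(\Sb)-7\eps)T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix a query $h$ with $|h|\le1$, viewed as a function of $y$ and the blocks. The density of $P_\kappa^{(j)}$ relative to $P_\kappa^{(j-1)}$ is $1+(1-2\eta)b_j\chi(z_j)$. Hence
\[
\E_{P_\kappa^{(j)}}h-\E_{P_\kappa^{(j-1)}}h=(1-2\eta)\,\hat H(A_j),
\qquad
H(w)=\E_{P_\kappa^{(j-1)}}[\,b_jh\mid w_j=w\,],
\]
where $A_j$ is the set underlying $\kappa_j$. The function $H$ is bounded by $1$ and does not depend on $\kappa_j$. For a uniform key, Parseval's identity gives $\E_\kappa\hat H(A_j)^2\le\binom nk^{-1}$. Summing over $j$ and applying Markov's inequality,
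\begin{equation}\label{eq:sq}
\Pr_\kappa\Bigl[\bigl|\E_{P_\kappa}h-\E_{P^{(0)}}h\bigr|>m^{-C}\Bigr]\le Jm^C\binom nk^{-1/2}.
\end{equation}

Let the oracle return $\E_{P^{(0)}}h$ whenever this answer is valid, and the true expectation otherwise. Fix the algorithm's random bits. The answers $\E_{P^{(0)}}h$ determine at most $m^C$ queries and one output predictor, none of which depends on the key. Apply~\eqref{eq:sq} to these queries and to the loss of that predictor. The total failure probability is $O(n^{4Cr-k/2})$, which is $o(1)$ by~\eqref{eq:delta} and $c\le1/4$.

Outside the failure event, the algorithm outputs that predictor, and its risk under $P_\kappa$ is at least $L^*(\rho)-m^{-C}$. Averaging over the random bits, the expected risk is at least $L^*(\rho)-o(1)$ for some key. Lemma~\ref{lem:comparator} completes the proof.
\end{proof}

\subsection{Consequences for classification and regression}

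\begin{corollary}\label{cor:class}
Under Assumption~\ref{asp:parity}, $S$ is attainable if and only if $\Delta(\Sb)\le0$. The criterion is the same for full-information and bandit feedback, with any fixed delay. For the 0-1 loss, it takes the following forms.
\begin{enumerate}
\item[(i)] A multiclass surrogate is attainable if and only if $\sum_y(1-\Sb(\theta;y))_+\le1$ for all $\theta$.
\item[(ii)] A margin loss $\varphi$ is attainable if and only if there is $c\in\R$ with $\varphi(t)\ge\frac12(1-ct)_+$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The criterion follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, and (i) from Section~\ref{sec:examples}. For (ii), the criterion reads $\bar\varphi(\theta)+\bar\varphi(-\theta)\ge1$ for all $\theta$. By convexity this is equivalent to $\bar\varphi(0)\ge\frac12$. That holds exactly when some line through $(0,\frac12)$ lies below $\varphi$. Since $\varphi\ge0$, the line can be replaced by its positive part.
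\end{proof}

In particular, the smallest $a$ for which an efficient learner can guarantee $a\sum_t\varphi(y_tUx_t)+o(T)$ expected mistakes is exactly $1/(2\bar\varphi(0))$. If the slope of the hinge loss on the negative axis is reduced to $\lambda\in(0,1]$, this factor is $1/(2\lambda)$, whereas the factor $1$ suffices with unlimited computation. If $\varphi(1)=0$ and $\varphi(-t)=o(t)$ as $t\to\infty$, then $\bar\varphi(0)=0$ and no finite factor is possible.

The lower bound also applies to ordinary regret, where the learner and the comparator pay the same loss.

\begin{corollary}\label{cor:reg}
Let $\ell\colon\R\to[0,\infty)$ be continuous, with $\ell(0)=0$ and $\ell(t)=O(1+|t|^p)$. Suppose that $\ell$ is bounded away from zero outside every neighborhood of $0$. Consider online regression with bounded labels, arbitrary real predictions, and regret
\[
\sum_t\ell(\hat y_t-y_t)-\sum_t\ell(Ux_t-y_t).
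\]
Under Assumption~\ref{asp:parity}, vanishing average regret is attainable for every bounded label range if and only if $\ell$ is convex.
\end{corollary}

The proof is given in Appendix~\ref{app:reg}.

\begin{remark}[The exponent is sharp]
Consider binary classification with $S(\theta;y)=\frac12\bigl(1-y(\theta^2-1)\bigr)_+$, which has quadratic growth. The function $S(\cdot;1)$ has compact support and $S(0;-1)=0$, so $\Delta(\Sb)=\frac12$. However, $(Ux)^2-1$ is linear in $(xx^\top,1)$. Applying Theorem~\ref{thm:upper} to these features, suitably scaled, with the loss $\frac12(1-t)_+$ shows that $S$ is attainable. So the characterization does not extend to $p=2$.
\end{remark}

\section{Conclusion}

For surrogates of growth $O(\|\theta\|^p)$ with $p<2$, efficient learners can compete with a loss only to the extent that they can compete with its convex envelope. Convex surrogates with randomized decoding therefore achieve the best possible linear term, with or without bandit feedback and delay.

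The result concerns a fixed surrogate as the dimension and norm bound grow. It does not determine the best approximation ratio for the margin error as a function of $B$, nor the optimal lower-order terms in Theorem~\ref{thm:upper}. Our proof of Theorem~\ref{thm:parity} also needs a very large $k$. Finding the smallest possible degree there, as a function of $k$ and $p$, would give quantitative lower bounds on the running time.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Limits of convex surrogates}
For halfspaces with margin $1/B$, the hinge loss approximates the best margin error within a factor $O(B)$. Long and Servedio~\cite{LS11} and Birnbaum and Shalev-Shwartz~\cite{BS12} save a factor of $\sqrt{\log B}$ in polynomial time. Their benchmark changes with $B$, so these results are consistent with Theorem~\ref{thm:lower}. The form of our result, in which one convex relaxation with rounding is optimal for a whole class of problems, parallels Raghavendra's theorem on constraint satisfaction~\cite{Rag08}.

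\paragraph{Hardness from parities}
Reductions from noisy parities to agnostic learning of halfspaces appear in~\cite{KKMS08,KK14}. The closest to ours is Daniely's~\cite{Dan16}, from which we take the idea of making a low-degree polynomial linear by listing all monomials. His polynomial agrees with parity on most inputs. Such a polynomial must have large errors elsewhere, since $\|\chi-f\|_1\ge\E[\chi(\chi-f)]=1$ whenever $\deg f<k$. We avoid this obstacle by storing the parity in the magnitude of the polynomial. The use of Parseval's identity in the SQ bound follows Blum et al.~\cite{BFJ94}.

\paragraph{Analytic tools}
The duality between $L^1$ approximation and high-degree functions is used for agnostic learning in~\cite{DFT15}. Treating the noise parameter as a complex variable is a classical method~\cite{Pis82}, applied to polynomial inequalities on the cube in~\cite{EI20}. The description of a convex envelope by dyadic martingales in Lemma~\ref{lem:tree} is also classical, and underlies Burkholder's method~\cite{Bur84}.

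\section{Proof of Corollary~\ref{cor:reg}}\label{app:reg}

If $\ell$ is convex, OGD has regret $\mathrm{poly}(B)\sqrt T$. Suppose that $\ell$ is not convex, and let $\bar\ell$ be its convex envelope. We first find a score $\theta_0$ and a distribution $\rho$ on at most three labels such that
\begin{equation}\label{eq:reggap}
\inf_{\hat y\in\R}\E_{y\sim\rho}\,\ell(\hat y-y)>\E_{y\sim\rho}\,\bar\ell(\theta_0-y).
\end{equation}

\textbf{When $\bar\ell$ vanishes on $[0,\infty)$ or on $(-\infty,0]$.}
Let $\rho$ be uniform on $\{0,1\}$, and take $\theta_0=1$ or $\theta_0=0$, respectively. The right side of~\eqref{eq:reggap} is zero. The left side is at least $\frac12\inf_{|t|\ge1/2}\ell(t)>0$.

\textbf{When $\bar\ell$ vanishes on neither half-line.}
Since $\bar\ell$ is convex and $\bar\ell(0)=0$, it grows at least linearly in both directions. Its convex conjugate is therefore finite near $0$ and differentiable at almost every point there. Choose points of differentiability $a_1<0<a_2$. For $i=1,2$, the function $\bar\ell(t)-a_it$ then has a unique minimizer $t_i$. Also choose $t_0$ with $\bar\ell(t_0)<\ell(t_0)$, and a subgradient $a_0\in\partial\bar\ell(t_0)$.

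Take positive weights $\rho_0,\rho_1,\rho_2$ with sum $1$ and $\sum_i\rho_ia_i=0$. Put mass $\rho_i$ on the label $-t_i$, and set $\theta_0=0$. The function
\[
\theta\mapsto\sum_i\rho_i\bar\ell(\theta+t_i)=\sum_i\rho_i\bigl(\bar\ell(\theta+t_i)-a_i\theta\bigr)
\]
has its unique minimum at $0$. The function $\sum_i\rho_i\ell(\theta+t_i)$ is at least as large everywhere and strictly larger at $0$. It is continuous and tends to infinity in both directions, so it attains its infimum. This proves~\eqref{eq:reggap}.

\textbf{Reduction to finitely many predictions.}
Partition $\R$ into finitely many intervals $I$ with rational endpoints, and put $L(I;y)=\inf_{\hat y\in I}\ell(\hat y-y)$. We can choose the partition so that $L^*(\rho)$ still exceeds the right side of~\eqref{eq:reggap}. In the first case, split at $1/2$. In the second, divide a large bounded interval finely and add the two remaining half-lines.

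Let $S(\theta;y)=\ell(\theta-y)$, and rescale $L$ and $S$ by a common factor so that $L\le1$. Then $\Delta(\Sb)>0$. Replacing a real prediction by the interval containing it can only decrease the learner's loss. Theorem~\ref{thm:lower}(a) therefore gives regret $\Omega(T)$, with a constant that depends only on $\ell$. \qed

\end{document}
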